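# QUERIES ARE WORTH EXACTLY ONE MOMENT: SUBLINEAR ESTIMATION FOR LIGHT-TAILED SHAP EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best fidelity of an additive explanation with $d$ features can be estimated from $O(\sqrt d\log d)$ Shapley-distributed coalitions. We ask what else can be learned about an explanation at sublinear cost. For bounded models whose centered SHAP values have light tails on the scale $d^{-1/2}$, we determine the evaluation complexity of every continuous statistic of the attribution histogram, at every fixed accuracy outside a sequence of thresholds. Such statistics include the loss incurred by restricting an explanation to a fraction of the features or to a few importance levels. Suppose that $m\ge2$ is the least number of moments of the histogram that determine the statistic to the desired accuracy. The cost is then $\Theta(d^{1-1/m}\log d)$ under Shapley sampling, $\Theta(d^{1-1/m})$ under the best permutation-invariant sampling distribution, and $\Theta(d^{1-1/(m-1)})$ when coalitions can be chosen. Choosing coalitions therefore reveals exactly one additional moment, and choosing them adaptively reveals no more. Without the tail assumption, we show that for even $m\ge4$ and sufficiently large $d$, the $\ell_m$ norm of the centered SHAP vector of a bounded model costs $\Theta(\epsilon^{-2m/(m-1)})$ queries at accuracy $\epsilon$.

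## 1 INTRODUCTION

SHAP explains a prediction by assigning one contribution to each feature (Lundberg & Lee, 2017). General-purpose estimators of these contributions use a number of model evaluations at least proportional to the number of features $d$ (Li et al., 2026). It is therefore useful to know in advance what kind of explanation this effort would produce.

Anonymous (2026) answer one question of this kind. They define *additive interpretability* as the largest coefficient of determination attained by an additive function. Under a kurtosis assumption, they estimate it from $O(\sqrt d\log d)$ sampled coalitions.

A faithful additive explanation may still be unreadable, however. One would also like to know whether a tenth of the features would suffice, whether three importance levels would do, or how unequal the contributions are. This leads to a broader question: *which properties of an explanation can be estimated from $d^\beta$ evaluations, for $\beta<1$?*

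We answer this question for continuous properties of the attribution histogram, when the model is bounded and the attributions have light tails on their natural scale $d^{-1/2}$. A budget reveals a certain number of moments of the histogram and, in the worst case, nothing else. The table gives the optimal costs up to constant factors.

| Moments required | Shapley samples | Best symmetric samples | Queries, adaptive or not |
|---|---|---|---|
| 2 | $\sqrt d\log d$ | $\sqrt d$ | $1$ |
| 3 | $d^{2/3}\log d$ | $d^{2/3}$ | $\sqrt d$ |
| 4 | $d^{3/4}\log d$ | $d^{3/4}$ | $d^{2/3}$ |
| $m$ | $d^{1-1/m}\log d$ | $d^{1-1/m}$ | $d^{1-1/(m-1)}$ |

The feature-specific part of additive interpretability is the second moment, so it belongs to the first row. The full table also gives the exact limiting error at a budget $d^\beta$, for every $\beta\in(0,1)$ other than $1/2,2/3,3/4,\dots$

The last column requires two new arguments. For the upper bound, we merge features into random groups in a way that nearly preserves their summed Shapley values, whatever interactions the model contains. Cumulants then undo the merging. For the lower bound, we prove a martingale inequality showing that adaptive measurements gain at most one power of the signal-to-noise ratio. We then transfer it from the Gaussian prior to the priors needed for an arbitrary statistic.

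## 2 RELATED WORK

Our results draw on work that assesses a linear approximation without fitting it, and on work that estimates functionals through moments.

### 2.1 Assessing an Explanation without Computing It

Kong & Valiant (2018) estimate linear explained variance from $O(\sqrt d)$ isotropic samples. Anonymous (2026) verify the required moment conditions for the Shapley distribution. Our sampling estimator is the higher-order version of their pairwise statistic, and our query estimator uses their formula for a fourth moment under sampling without replacement.

Under product distributions, correlated queries are known to remove the dependence on $d$. Matulef et al. (2010) estimate power sums of first-level Fourier coefficients to additive error $\eta$ with $O(\eta^{-4})$ queries. Saunshi et al. (2023) use $O(\eta^{-3})$ queries for the sum of squares, by extrapolating in the noise rate. We borrow this extrapolation. For $m\ge3$, a light-tailed vector has $m$-th power sum of order at most $d^{1-m/2}$, and at that accuracy the earlier bounds are superlinear in $d$.

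Carpentier & Verzelen (2021) and Chen et al. (2020) test the sparsity of correctly specified linear models. The latter recover power sums of the coefficients from cumulants, an idea we apply to group sums. Random grouping is standard in sketching (Charikar et al., 2002). Our arcsine distribution is a continuous analogue of a size distribution used by Li & Yu (2024).

### 2.2 Estimating Functionals through Moments

Moment matching is a classical source of lower bounds (Lepski et al., 1999; Cai & Low, 2011). Kong & Valiant (2017) use estimated moments to recover a covariance spectrum from sublinear data. The exponent $1-1/m$ also appears in Rényi entropy estimation (Acharya et al., 2017) and in quantum moment estimation, where Liu (2026) studies the effect of adaptivity.

Arias-Castro et al. (2013) limit the benefit of adaptive sensing for sparse recovery. A recent preprint on linear bandits (arXiv:2612.11476) transfers moment-matching priors to adaptive linear measurements. Our analysis follows the posterior as a martingale, in the manner of stochastic localization (Eldan, 2013). We are not aware of an earlier result giving the query exponent $1-1/(m-1)$ or the classification in Theorem 2.

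## 3 STATISTICS OF AN EXPLANATION

Let $y:\{0,1\}^d\to[-1,1]$ give the model output on each coalition. Let $\phi$ be its Shapley vector minus the common share $(y(\mathbf 1)-y(\mathbf 0))/d$. Resetting $y(\mathbf 0)=y(\mathbf 1)=0$ makes the Shapley vector equal to $\phi$, and we adopt this convention throughout.

We write $\Pi$ for the orthogonal projection onto vectors with zero sum, $H=\sum_{j<d}1/j$, and $S_j(u)=\sum_iu_i^j$. The Shapley distribution picks a size $s\in\{1,\dots,d-1\}$ with probability $d/(2Hs(d-s))$, and then a uniform coalition of that size.

**Definition 1 (Attribution histogram).** *The histogram of $\phi$ is $\nu_\phi=\frac1d\sum_i\delta_{\sqrt d\,\phi_i}$. For a fixed $L>0$, let $\mathcal P$ be the set of probability measures $\nu$ on $\mathbb R$ with*

$$\int x\,d\nu=0,\qquad \int x^2\,d\nu\le1,\qquad \int e^{|x|/L}\,d\nu\le2 .$$

*A model is **light-tailed** if $\nu_\phi\in\mathcal P$. A **statistic** is a weakly continuous function $F:\mathcal P\to\mathbb R$.*

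The first condition always holds. The second is a normalization, since $\|\phi\|_2\le\pi$ for every model (Section 4.1). The third says that the explanation is not dominated by a few features. The set $\mathcal P$ is weakly compact. On it, weak convergence implies convergence of all moments and convergence in the Wasserstein distance $W_2$.

**Definition 2 (Moment gap).** *For $m\ge1$, let*

$$\omega_m(F)=\tfrac12\max\big\{|F(\nu)-F(\nu')|:\ \nu,\nu'\in\mathcal P\text{ have the same first }m\text{ moments}\big\}.$$

This is the optimal worst-case error of an observer who knows exactly the first $m$ moments. Members of $\mathcal P$ are determined by their moments, so compactness gives $\omega_m(F)\downarrow0$.

We compare three forms of access to $y$.

- **Shapley samples.** Coalitions are independent draws from the Shapley distribution.
- **Symmetric samples.** Coalitions are independent draws from a permutation-invariant distribution of the estimator's choice.
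- **Queries.** The estimator chooses each coalition, possibly using earlier answers.

Estimators may be randomized. Unless stated otherwise, they must succeed with probability at least $2/3$ on every model in the class considered.

## 4 ESTIMATING STATISTICS OF AN EXPLANATION

We first relate the histogram to additive interpretability. We then give the tools for estimating its moments and for showing that nothing more can be estimated. Section 4.5 combines them.

### 4.1 Reducing Additive Interpretability to the Histogram

Let $\mathbb E_p$ denote expectation when the coordinates of $z$ are independent Bernoulli$(p)$ variables. Put $\sigma_p=\sqrt{p(1-p)}$ and $w=(z-p\mathbf 1)/\sigma_p$. An *arcsine sample* draws $p$ with density $1/(\pi\sigma_p)$ and then draws $z$ in this way. The formula of Owen (1972) states that

$$\phi_i=\int_0^1\mathbb E_p\big[y(z^{i\to1})-y(z^{i\to0})\big]\,dp=\int_0^1\frac{\mathbb E_p[y(z)(z_i-p)]}{p(1-p)}\,dp .$$

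For $0<s<d$, the beta integral gives $\int_0^1\Pr_p(|z|=s)\,\sigma_p^{-2}dp=d/(s(d-s))$. Consequently,

$$\phi=\pi\,\mathbb E_{\rm arc}[y\,w]=2H\,\mathbb E_{\rm Sh}[y\,\Pi z],\qquad \mathbb E_{\rm arc}[ww^\top]=I,\qquad 2H\,\mathbb E_{\rm Sh}[\Pi zz^\top\Pi]=\Pi. \tag{1}$$

In particular $\|\phi\|_2\le\pi$.

For $\mathcal K\subseteq\mathbb R^d$, let $\mathcal H_{\mathcal K}$ consist of the explanations $\theta_0+c|z|+\theta^\top z$ with $\theta\in\mathcal K$. The coefficient $c$ is a share common to all features. Under the Shapley distribution, $\Pi z$ is orthogonal to every function of $|z|$. If $V=\mathrm{Var}_{\rm Sh}(y)>0$, equation (1) therefore gives

$$R^2_{\max}(\mathcal H_{\mathcal K})=\mathrm{Corr}(y,|z|)^2+\frac{\|\phi\|_2^2-\Delta_{\mathcal K}}{2HV},\qquad \Delta_{\mathcal K}=\inf_{\theta\in\mathcal K}\|\phi-\Pi\theta\|_2^2 . \tag{2}$$

The following quantities are thus statistics in the sense of Definition 1.

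- **Unrestricted explanations.** Here $\Delta_{\mathcal K}=0$, and $\|\phi\|_2^2$ is the second moment of $\nu_\phi$.
- **Explanations with $\ell$ importance levels.** Here $\Delta_{\mathcal K}$ is the squared $W_2$ distance from $\nu_\phi$ to the measures with at most $\ell$ support points.
- **Explanations naming $\alpha d$ features**, where $0<\alpha<1$ and $\alpha d$ is an integer. Here $\Delta_{\mathcal K}$ is the squared $W_2$ distance from $\nu_\phi$ to the measures with an atom of mass at least $1-\alpha$.

### 4.2 Estimating Power Sums from Samples

The $j$-th moment of $\nu_\phi$ is $d^{j/2-1}S_j(\phi)$. Power sums of a mean vector can be estimated under a second-moment bound alone, even when the coordinates are dependent.

**Proposition 1.** *Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^D$, where $\mathbb EX=\psi$ and $\mathbb E[XX^\top]\preceq MI$. For $2\le j\le n$, let*

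$$U_j=\binom nj^{-1}\sum_{t_1<\dots<t_j}\ \sum_{b=1}^DX_{t_1,b}\cdots X_{t_j,b}.$$

*Then $\mathbb EU_j=S_j(\psi)$ and*

$$\mathrm{Var}(U_j)\le C_j\Big(\frac Mn\,S_{2j-2}(\psi)+D\Big(\frac Mn\Big)^j\Big).$$

The proof is in Appendix A.1. By (1), the proposition applies to $\phi$ with $M=2H$ for Shapley samples and with $M=\pi^2$ for arcsine samples.

### 4.3 Grouping Features under Shapley Weights

Dimension enters Proposition 1 only through $D$. Queries allow us to reduce it by merging features. The difficulty is that interactions among merged features contaminate the attribution of their group. The next lemma controls this contamination for every bounded model.

**Lemma 1 (Grouping).** *Let $B\ge4$, and let $h:[d]\to[B]$ be uniformly random. Define $\phi^h_b=\sum_{i:h(i)=b}\phi_i$. Given $h$, at most two non-adaptive queries produce a random vector $X\in\mathbb R^B$ such that*

$$\mathbb E[XX^\top\mid h]\preceq CI,\qquad \mathbb E_h\big\|\mathbb E[X\mid h]-\phi^h\big\|_2^2\le \frac CB ,$$

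*where $C$ is an absolute constant.*

The two queries are combined so that pairwise interactions cancel. A fourth-moment calculation bounds all higher interactions. Appendix A.2 gives the details.

We use about as many groups as queries, so each group may contain many features. The power sums of $\phi^h$ then differ from those of $\phi$. However, the $m$-th cumulant of a group sum is a known multiple of $S_m(\phi)$.

### 4.4 Indistinguishability under Adaptive Measurements

The lower bounds come from an auxiliary experiment. A hidden vector $\xi\in\mathbb R^d$ has independent entries with a common law. For a fixed $b>0$, we observe

$$Y_t=\frac b{\sqrt d}\langle x_t,\xi\rangle+g_t,\qquad x_t\in[-1,1]^d,\quad t=1,\dots,n, \tag{3}$$

where the $g_t$ are independent standard normal variables.

**Proposition 2.** *Let $m\ge3$ and $\Gamma=N(0,1)$. Let $\rho_0,\rho_1$ be laws with the same first $m-1$ moments. Suppose that their densities with respect to $\Gamma$ lie in $L^2(\Gamma)$ and are bounded below by a positive constant. Let $\mathrm{TV}$ be the total variation distance between the transcripts of (3) under $\rho_0$ and $\rho_1$.*

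*(a) For any adaptive choice of the $x_t$,*
$$\mathrm{TV}^2\le C\,\frac{n^{m-1}}{d^{m-2}}.$$

*(b) Let $x_t=\Pi z_t$, where the $z_t$ are independent draws from a permutation-invariant distribution on $\{0,1\}^d$. If $n\,\mathbb E\|\Pi z\|_2^2/d\le N$ and $1\le N\le d$, then*
$$\mathrm{TV}^2\le C\Big(\frac{N^m}{d^{m-1}}+\frac{N^{m/2}}{d^{m-2}}\Big).$$

*The constant depends only on $m,b,\rho_0,\rho_1$.*

The proof differentiates along the segment from $\rho_0$ to $\rho_1$. At each point of the segment, the whole derivative can be assigned to a Gaussian component of the prior. The posterior of that component is explicit, and a martingale argument bounds what the measurements reveal about it. See Appendices B.1–B.3.

### 4.5 Estimation Error and Evaluation Complexity

The first result needs no tail assumption.

**Theorem 1 (Estimation error for power sums).** *Fix $m\ge2$ and $\tau\in(0,1)$. There are estimators using $n\ge m$ evaluations such that, for every model with $|y|\le1$, with probability at least $1-\tau$,*

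$$\big|\widehat S_m-S_m(\phi)\big|\le C_{m,\tau}\left(\frac{\|\phi\|_{2m-2}^{m-1}}{\sqrt N}+\frac{\sqrt D}{N^{m/2}}\right).$$

*Here $(N,D)=(n/H,d)$ for Shapley samples, $(n,d)$ for arcsine samples, and $(n,n)$ for non-adaptive queries.*

Our main result shows that these estimators are optimal for every statistic.

**Theorem 2 (Evaluation complexity).** *Fix $L$, a statistic $F$, an integer $m\ge2$ and $\epsilon>0$. Consider estimating $F(\nu_\phi)$ within $\epsilon$ over light-tailed models with $|y|\le1$. Let*

$$n_m=\begin{cases}d^{1-1/m}\log d&\text{for Shapley samples},\\ d^{1-1/m}&\text{for symmetric samples},\\ d^{1-1/(m-1)}&\text{for queries}.\end{cases}$$

*(a) If $\epsilon>\omega_m(F)$, then $O(n_m)$ evaluations suffice. The queries can be non-adaptive.*

*(b) If $\epsilon<\omega_{m-1}(F)$, then $\Omega(n_m)$ evaluations are necessary for all sufficiently large $d$. This holds even for adaptive queries, and even for models with values $\pm1$ on all nontrivial coalitions.*

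*In particular, the complexity is $\Theta(n_m)$ whenever $\omega_m(F)<\epsilon<\omega_{m-1}(F)$. The constants depend on $L,F,m,\epsilon$.*

Every row of the table occurs. Indeed, a Binomial$(m,1/2)$ variable has the same first $m-1$ moments whether it is conditioned to be even or odd, but the $m$-th moments differ. After centering and scaling, this shows that the $m$-th moment satisfies $\omega_m=0<\omega_{m-1}$.

Reading Theorem 2 at a fixed budget gives the exact limiting error.

**Corollary 1 (Queries are worth one moment).** *Let $m\ge1$ and $1-\frac1m<\beta<1-\frac1{m+1}$. Over bounded light-tailed models, the optimal error for $F$ with $\lceil d^\beta\rceil$ evaluations converges as $d\to\infty$. The limit is $\omega_m(F)$ under either form of sampling, and $\omega_{m+1}(F)$ under queries.*

The one-moment gain also determines a sharp rate over all bounded models.

**Corollary 2 (Norms).** *Fix an even $m\ge4$. For sufficiently small $\epsilon$ and $d\ge\epsilon^{-2m/(m-2)}$, estimating $\|\phi\|_m$ within $\epsilon$ over all models with $|y|\le1$ takes $\Theta_m(\epsilon^{-2m/(m-1)})$ queries. The upper bound holds for every $d$.*

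Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 5 DISCUSSION

Since $\omega_m(F)\to0$, every statistic of a light-tailed explanation can be estimated to any fixed accuracy with a polynomial saving over $d$. The saving can shrink as the accuracy increases.

For example, the sparsity loss of Section 4.1 has $\omega_m>0$ for every $m$. To see this, mix an atom of mass $1-\alpha$ at zero with a uniform density on a short symmetric interval. This histogram has zero loss. Spread the atom slightly, and restore the first $m$ moments by a small polynomial perturbation of the density. The result has no atom and hence has positive loss. The optimal exponent for assessing sparse explanations therefore tends to $1$ as $\epsilon\to0$.

The accuracy scale matters when comparing with Anonymous (2026). By (2), an error $\epsilon$ in $\|\phi\|_2^2$ or $\Delta_{\mathcal K}$ corresponds to an error $\epsilon/(2HV)$ in $R^2_{\max}$. We use this scale because the feature-specific term in (2) is $O(1/\log d)$ when $V$ is bounded below. Our $\Omega(\sqrt d\log d)$ bound applies at this scale. It is not a lower bound for estimating $R^2_{\max}$ to a fixed error under bounded kurtosis.

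Theorem 2 concerns fixed accuracy and growing dimension, and it leaves open the thresholds $\epsilon=\omega_m(F)$. Its constants may grow quickly with $m$, and we report no experiments. Explanations dominated by a few features are covered by Theorem 1 and Corollary 2, but not by the classification. Finally, we count model evaluations only. Converting moments into an estimate of $F$ requires an optimization that does not involve $d$, but that need not be efficient for every $F$.

## 6 CONCLUSION

For bounded models with light-tailed attributions, the cost of assessing a SHAP explanation is set by the number of moments the assessment requires. Sampling reveals $m$ moments at cost $d^{1-1/m}$, with an additional logarithm under the Shapley distribution. The same budget of chosen coalitions reveals $m+1$ moments, and adaptive selection cannot improve on this.

## A PROOFS OF THE UPPER BOUNDS

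We first bound the variance of $U_j$ and prove the grouping lemma. We then recover power sums from cumulants and convert them into estimates of a statistic. Constants $C$ may depend on $m$ and $\tau$, except in A.2, where they are absolute.

We use two standard inequalities for independent variables (Boucheron et al., 2013).

- **Rosenthal.** For centered $Z_i$ and $q\ge2$, $\mathbb E|\sum Z_i|^q\le C_q[(\sum\mathbb EZ_i^2)^{q/2}+\sum\mathbb E|Z_i|^q]$.
- **Efron–Stein.** $\mathrm{Var}(G)\le\sum_i\mathbb E(G-G_i)^2$ whenever $G_i$ does not depend on the $i$-th variable.

### A.1 Variance of the Power-Sum Estimator

Write $X_t=\psi+\tilde X_t$ and $\Sigma=\mathrm{Cov}(X)\preceq MI$. Expanding the products gives

$$U_j=\sum_{r=0}^j\binom jr\binom nr^{-1}\sum_{R\subseteq[n],\,|R|=r}\ \sum_b\psi_b^{j-r}\prod_{t\in R}\tilde X_{t,b}.$$

The term $r=0$ is $S_j(\psi)$. The other terms are centered and orthogonal for distinct $R$.

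The innermost sum has second moment $v^\top\Sigma^{\circ r}v$, where $v_b=\psi_b^{j-r}$ and $\Sigma^{\circ r}$ is the entrywise power. This matrix is a principal submatrix of $\Sigma^{\otimes r}$, so its norm is at most $M^r$. Hence

$$\mathrm{Var}(U_j)\le C_j\sum_b\sum_{r=1}^j(M/n)^r\psi_b^{2(j-r)}.$$

For each $b$, the summands form a geometric progression, so each is at most the sum of the first and the last. This proves Proposition 1.

Taking $X=2Hy\,\Pi z$ or $X=\pi y\,w$ proves the two sampling cases of Theorem 1. If $p$ is not recorded, it can be drawn from its conditional law given $z$. ∎

### A.2 Proof of the Grouping Lemma

**Construction.** Draw $p$ from the arcsine law, and let $\mathcal I=[1/B,1-1/B]$. If $p\notin\mathcal I$, return $X=0$. Otherwise let $s$ be an integer nearest to $pB$, draw a uniform $s$-subset $A\subseteq[B]$, and put

$$x=\frac{\mathbf 1_A-(s/B)\mathbf 1}{2\sigma_p}.$$

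Since $|s/B-p|\le\frac12\min(p,1-p)$, we have

$$\sum_bx_b=0,\qquad \|x\|_2^2\le B,\qquad \|x\|_\infty\le\frac1{2\sigma_p},\qquad p+\sigma_px_b\in[0,1].$$

Moreover $\mathbb E[x\mid p]=0$ and $\mathbb E[xx^\top\mid p]=\Pi/c_p$, where

$$c_p=\frac{4\sigma_p^2\,B(B-1)}{s(B-s)}\le16 .$$

Draw coalitions $z^{(1)},z^{(2)}$ with conditionally independent coordinates. Feature $i$ is present with probability $p+\sigma_px_{h(i)}$ in the first and $p+\frac12\sigma_px_{h(i)}$ in the second. Return

$$X=\pi c_pYx,\qquad Y=4y(z^{(2)})-y(z^{(1)}).$$

As $|Y|\le5$, we have $\mathbb E[XX^\top\mid h]\preceq CI$.

**Expansion of the mean.** Expand $y(z)=\sum_{T\subseteq[d]}\hat y_p(T)\prod_{i\in T}w_i$ in the orthonormal basis for $\mathbb E_p$. Then $\sum_T\hat y_p(T)^2\le1$, and

$$\mathbb E[Y\mid h,p,x]=\sum_T\lambda_{|T|}\,\hat y_p(T)\prod_{i\in T}x_{h(i)},\qquad \lambda_j=2^{2-j}-1 .$$

Thus $\lambda_1=1$, $\lambda_2=0$, and $|\lambda_j|\le1$ for $j\ge3$. The empty set contributes nothing to $\mathbb E[X\mid h]$, because $\mathbb E[x\mid p]=0$.

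**Singletons.** These contribute $\sum_i\tilde\phi_i\,\Pi e_{h(i)}$, where $\tilde\phi_i=\pi\mathbb E[\mathbf 1_{p\in\mathcal I}\,\hat y_p(\{i\})]$. By (1),

$$\|\tilde\phi-\phi\|_2\le\pi\Pr(p\notin\mathcal I)\le CB^{-1/2}.$$

Since $\phi$ has zero sum, $\phi^h=\sum_i\phi_i\Pi e_{h(i)}$. The vectors $\Pi e_{h(i)}$ are independent, centered, and of norm at most one. The singleton contribution therefore has mean squared distance at most $C/B$ from $\phi^h$.

**Higher interactions.** Let $\mathcal E$ be the contribution of the sets with $|T|\ge3$. Let $(p',x')$ be an independent copy of $(p,x)$, and put $r=\langle x,x'\rangle/B\in[-1,1]$. All expectations below are restricted to $p,p'\in\mathcal I$.

For fixed $x,x'$, we have $\mathbb E_hx_{h(i)}=\mathbb E_hx'_{h(i)}=0$ and $\mathbb E_h[x_{h(i)}x'_{h(i)}]=r$. Cross terms between different sets $T$ vanish, so

$$\mathbb E_h\|\mathcal E\|_2^2=\pi^2\,\mathbb E\Big[c_pc_{p'}\,Br\sum_{|T|\ge3}\lambda_{|T|}^2\hat y_p(T)\hat y_{p'}(T)\,r^{|T|}\Big]\le CB\,\mathbb E r^4 .$$

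For a zero-sum vector $v$ and a uniform $s$-subset $A$, Lemma 2 of Anonymous (2026) gives

$$\mathbb E\Big(\sum_{b\in A}v_b\Big)^4\le\frac{3s(s-1)(B-s)(B-s-1)}{B(B-1)(B-2)(B-3)}\|v\|_2^4+\frac{s(B-s)}{B(B-1)}\|v\|_4^4 .$$

The two coefficients are at most $C\sigma_p^4$ and $C\sigma_p^2$. Take $v=x'$, for which $\|x'\|_4^4\le B/(4\sigma_{p'}^2)$. This gives

$$\mathbb E[\langle x,x'\rangle^4\mid p,p']\le C\Big(B^2+\frac B{\sigma_p^2\sigma_{p'}^2}\Big).$$

Finally, $\mathbb E[\mathbf 1_{p\in\mathcal I}\sigma_p^{-2}]=\frac1\pi\int_{\mathcal I}(p(1-p))^{-3/2}dp\le C\sqrt B$. Hence $\mathbb Er^4\le C/B^2$ and $\mathbb E_h\|\mathcal E\|_2^2\le C/B$. ∎

### A.3 From Group Sums to Power Sums

We now prove the query case of Theorem 1. Put $B=\lfloor n/2\rfloor$. We may assume that $B$ exceeds a constant depending on $m$, since otherwise the estimate $0$ suffices. Draw $h$ once, generate $B$ conditionally independent vectors from Lemma 1, and compute $U_2,\dots,U_m$.

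Let $a=\sqrt B\,\phi$, $W=\sqrt B\,\phi^h$ and $\widetilde W=\sqrt B\,\mathbb E[X\mid h]$. Set

$$q=2m-2,\qquad \Lambda=1+\Big(\frac1B\sum_i|a_i|^q\Big)^{1/q},\qquad M_j=\mathbb EW_1^j,\qquad \widehat M_j=B^{j/2-1}U_j .$$

Each $W_b=\sum_ia_i\mathbf 1\{h(i)=b\}$ is a sum of independent variables, with mean zero and variance at most $\pi^2$. Rosenthal's inequality gives $\mathbb E|W_b|^q\le C\Lambda^q$. In particular $|M_j|\le C\Lambda^j$ for $j\le m$.

We claim that, with probability at least $1-\tau$,

$$|\widehat M_j-M_j|\le CB^{-1/2}\Lambda^{j-1}\qquad\text{for all }2\le j\le m. \tag{4}$$

There are three sources of error.

**Randomness of the groups.** Let $V_i$ be the sum of the $a_l$, $l\ne i$, that lie in the group of $i$. Its mean is $-a_i/B$. As above, $\mathbb EV_i^2\le C$ and $\mathbb E|V_i|^q\le C\Lambda^q$.

Apply Efron–Stein to $G=S_j(W)$. Take $G_i$ to be the same power sum with feature $i$ removed, plus the constant $a_i^j$. Then

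$$|G-G_i|=|(V_i+a_i)^j-V_i^j-a_i^j|\le C\big(|a_i||V_i|^{j-1}+|a_i|^{j-1}|V_i|\big).$$

Splitting the entries at $|a_i|=\Lambda$ gives

$$\frac1B\sum_i|a_i|^{2j-2}\le\pi^2\Lambda^{2j-4}+\Lambda^{2j-2}.$$

It follows that $\mathrm{Var}(S_j(W)/B)\le C\Lambda^{2j-2}/B$. The mean of $S_j(W)/B$ is $M_j$.

**Interactions.** By Lemma 1 and Markov's inequality, with probability at least $1-\tau/3$ we have

$$\|\widetilde W-W\|_2\le C\qquad\text{and}\qquad S_q(W)\le CB\Lambda^q .$$

On this event $S_q(\widetilde W)\le CB\Lambda^q$ as well. By Hölder's inequality, both $S_{2j-2}(W)$ and $S_{2j-2}(\widetilde W)$ are at most $CB\Lambda^{2j-2}$. The mean value theorem and Cauchy–Schwarz give

$$\frac{|S_j(\widetilde W)-S_j(W)|}B\le\frac jB\|\widetilde W-W\|_2\big(S_{2j-2}(W)+S_{2j-2}(\widetilde W)\big)^{1/2}\le CB^{-1/2}\Lambda^{j-1}.$$

**Sampling.** Given $h$, the mean of $\widehat M_j$ is $S_j(\widetilde W)/B$. On the same event, Proposition 1 bounds its variance by

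$$\frac CB\Big(\frac{S_{2j-2}(\widetilde W)}B+1\Big)\le\frac{C\Lambda^{2j-2}}B .$$

Chebyshev's inequality and a union bound now prove (4).

**Cumulants.** The $m$-th cumulant of $W_1$ is a fixed polynomial in $M_2,\dots,M_m$, in which the indices of each monomial sum to $m$. By (4), substituting the $\widehat M_j$ changes it by at most $CB^{-1/2}\Lambda^{m-1}$.

Cumulants add over independent summands. This cumulant therefore equals $k_mB^{m/2}S_m(\phi)$, where $k_m=1/B+O_m(B^{-2})$ is the $m$-th cumulant of a Bernoulli$(1/B)$ variable. Dividing the estimated cumulant by $k_mB^{m/2}$ gives

$$|\widehat S_m-S_m(\phi)|\le CB^{-(m-1)/2}\Lambda^{m-1}\le C\big(B^{-(m-1)/2}+B^{-1/2}\|\phi\|_{2m-2}^{m-1}\big).$$

This completes the proof of Theorem 1. ∎

### A.4 From Power Sums to Statistics

**Theorem 2(a).** Let $\epsilon>\omega_m(F)$. By compactness there is a $\delta>0$ such that $|F(\nu)-F(\nu')|\le2\epsilon$ whenever the first $m$ moments of $\nu,\nu'\in\mathcal P$ agree within $2\delta$.

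A light-tailed model has $\|\phi\|_{2j-2}^{j-1}\le C_{j,L}\,d^{1-j/2}$. Apply Theorem 1 for each $j=2,\dots,m$, with $\tau=1/(3m)$. The $j$-th moment of $\nu_\phi$ is then estimated with error at most a constant times

$$\frac1{\sqrt N}+\Big(\frac{d^{j-1}}{N^j}\Big)^{1/2}\quad\text{for samples},\qquad \frac1{\sqrt n}+\Big(\frac{d^{j-2}}{n^{j-1}}\Big)^{1/2}\quad\text{for queries}.$$

All these errors are at most $\delta$ when $n$ is a sufficiently large multiple of $n_m$. Return the midpoint of the range of $F$ over the members of $\mathcal P$ whose moments lie within $\delta$ of the estimates. That range contains $F(\nu_\phi)$ and has length at most $2\epsilon$. ∎

**Corollary 2, upper bound.** Put $R=\|\phi\|_m$ and $\widehat R=\max(\widehat S_m,0)^{1/m}$. Theorem 1 gives

$$|\widehat R^m-R^m|\le C\big(n^{-1/2}R^{m-1}+n^{-(m-1)/2}\big).$$

The left side is at least $R^{m-1}|\widehat R-R|$, and also at least $|\widehat R-R|^m$. Considering whichever term on the right is larger, we get $|\widehat R-R|\le Cn^{-(m-1)/(2m)}$. ∎

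## B PROOFS OF THE LOWER BOUNDS

We first analyze experiment (3) under a Gaussian prior, for adaptive and for random measurements. We then pass to general priors, which proves Proposition 2. Finally, we turn the priors into binary models with prescribed attribution histograms.

### B.1 Adaptive Measurements of a Gaussian Vector

Let $\xi\sim N(0,I_D)$ and $Y_t=\langle q_t,\xi\rangle+g_t$, where $q_t$ is a function of $Y_1,\dots,Y_{t-1}$. Let $\chi\in L^2(\Gamma)$ be orthogonal to all polynomials of degree less than $m$, where $m\ge2$. Define

$$\mathcal J=\mathbb E\Big(\mathbb E\Big[\sum_i\chi(\xi_i)\ \Big|\ Y_1,\dots,Y_n\Big]\Big)^2,\qquad K=I-\Big(I+\sum_tq_tq_t^\top\Big)^{-1}.$$

Note that $0\preceq K\preceq I$ and $K\preceq\sum_tq_tq_t^\top$.

**Lemma 2.** *(a) If $\sum_tq_{t,i}^2\le\gamma\le\frac12$ always holds for every $i$, then $\mathcal J\le C_m\|\chi\|^2D\gamma^{m-1}$.*

*(b) If the $q_t$ are fixed in advance, then $\mathcal J\le\|\chi\|^2\sum_{i,l}|K_{il}|^m$.*

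*Proof.* After $t$ observations, the posterior is $N(\mu_t,\Sigma_t)$ with $\Sigma_t=(I+\sum_{s\le t}q_sq_s^\top)^{-1}$. Gaussian conditioning gives

$$\mu_t=\mu_{t-1}+v_t\zeta_t,\qquad \Sigma_t=\Sigma_{t-1}-v_tv_t^\top,\qquad v_t=\frac{\Sigma_{t-1}q_t}{\sqrt{1+q_t^\top\Sigma_{t-1}q_t}} .$$

Here the standardized innovations $\zeta_t$ are independent standard normal variables, and $v_t$ is determined by the earlier ones.

Realize the $\zeta_t$ as the unit increments of a Brownian motion $Z$. Interpolate on $[0,n]$ by $d\mu=v\,dZ$ and $d\Sigma=-vv^\top dt$, with $v=v_t$ on $(t-1,t]$. Then $0\preceq\Sigma\preceq I$ at all times, and $\|v\|_2\le1$.

Define the Hermite polynomials by $e^{ux-u^2s/2}=\sum_j\mathrm{He}_j(x,s)u^j/j!$, and put

$$M^{(j)}_i=\mathrm{He}_j(\mu_i,1-\Sigma_{ii}).$$

The generating function shows that $M_i^{(j)}(n)$ is the posterior mean of $\mathrm{He}_j(\xi_i,1)$. Itô's formula gives

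$$dM_i^{(j)}=j\,M_i^{(j-1)}v_i\,dZ .$$

For $j\ge1$ these are martingales that start at zero. All their moments are finite because $v$ is bounded. Write $\chi=\sum_{j\ge m}\chi_j\mathrm{He}_j(\cdot,1)/\sqrt{j!}$, so that $\sum_j\chi_j^2=\|\chi\|^2$.

*One coordinate.* The quadratic variation of $\mu_i$ is $K_{ii}\le\gamma$. Continue this coordinate for one more unit of time with coefficient $\sqrt{\gamma-K_{ii}}$. Its total quadratic variation is then exactly $\gamma$. By the exponential martingale, its final value has law $N(0,\gamma)$. Since the square of a martingale is a submartingale,

$$\mathbb E\big[M_i^{(j)}(n)^2\big]\le j!\,\gamma^j . \tag{5}$$

*The sum over coordinates.* Let $j\ge2$ and $M=M^{(j-1)}\in\mathbb R^D$. The process $\Sigma$ has finite variation, so

$$d(M^\top\Sigma M)=2M^\top\Sigma\,dM-\langle M,v\rangle^2dt+\mathrm{tr}(\Sigma\,d[M]),$$

where $[M]$ is the matrix of quadratic covariations. Take expectations, and use $\Sigma_n\succeq0$ on the left and $\Sigma\preceq I$ on the right. This gives

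$$\mathbb E\int_0^n\langle M,v\rangle^2dt\le\mathbb E\,\mathrm{tr}[M]_n=\mathbb E\|M(n)\|_2^2 .$$

The Itô isometry and (5) now yield

$$\mathbb E\Big(\sum_iM_i^{(j)}(n)\Big)^2=j^2\,\mathbb E\int_0^n\langle M^{(j-1)},v\rangle^2dt\le j\cdot j!\,D\gamma^{j-1}.$$

By the triangle and Cauchy–Schwarz inequalities, $\mathcal J\le\|\chi\|^2D\sum_{j\ge m}j\gamma^{j-1}$. This proves (a).

For fixed measurements, $\mu_n\sim N(0,K)$. Hermite orthogonality gives $\mathbb E[M_i^{(j)}(n)M_l^{(j')}(n)]=\mathbf 1_{j=j'}\,j!\,K_{il}^j$. Hence $\mathcal J=\sum_{j\ge m}\chi_j^2\sum_{i,l}K_{il}^j$, and (b) follows from $|K_{il}|\le1$. ∎

### B.2 Random Coalitions

Assume the setting of Proposition 2(b). Fix $J\subseteq[d]$ with $|J|\le d/2$, and let $q_t$ be the restriction of $bx_t/\sqrt d$ to $J$. We show that

$$\mathbb E\sum_{i,l\in J}|K_{il}|^m\le C\Big(\frac{N^m}{d^{m-1}}+\frac{N^{m/2}}{d^{m-2}}\Big). \tag{6}$$

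We use the following fact: a sum of independent $[0,1]$-valued variables with mean at most $a$, where $a\ge1$, has $m$-th moment at most $C_ma^m$.

**Diagonal entries.** Let $u_i=(x_{t,i})_{t\le n}$ be the $i$-th column of the design. By symmetry $\mathbb E\|u_i\|_2^2\le N$, so $\mathbb E\|u_i\|_2^{2m}\le CN^m$. Since $K_{ii}\le b^2\|u_i\|_2^2/d$, the diagonal contributes the first term of (6).

**Off-diagonal entries.** For $i\ne l$, put

$$R=\Big(I+\frac{b^2}d\sum_{k\in J\setminus\{i,l\}}u_ku_k^\top\Big)^{-1}\preceq I .$$

By the Schur complement formula, the $\{i,l\}$ block of $I-K$ is the inverse of $I_2+\frac{b^2}d[u_i\ u_l]^\top R\,[u_i\ u_l]$. The latter matrix has determinant at least one, so

$$|K_{il}|\le\frac{b^2}d\,|u_i^\top Ru_l| .$$

Condition on the coalition sizes and on the columns in $J\setminus\{i\}$. The entries of $u_i$ remain independent and bounded. By exchangeability and $\sum_kx_{t,k}=0$, their means are

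$$\bar u_t=-\frac1{d-|J|+1}\sum_{k\in J\setminus\{i\}}x_{t,k}\ \in[-1,1].$$

Hoeffding's inequality bounds the conditional $m$-th absolute moment of $(u_i-\bar u)^\top Ru_l$ by $C\|u_l\|_2^m$. Also $|\bar u^\top Ru_l|\le\|\bar u\|_2\|u_l\|_2$.

Unconditionally, the entries of $x_t$ are centered and nonpositively correlated. Therefore $\mathbb E\|\bar u\|_2^2\le2N/d\le2$. The $\bar u_t$ are independent, so $\mathbb E\|\bar u\|_2^{2m}\le C$. Cauchy–Schwarz now gives $\mathbb E|u_i^\top Ru_l|^m\le CN^{m/2}$. Summing over at most $d^2$ pairs proves (6).

### B.3 From the Gaussian Prior to General Priors

We prove Proposition 2. Choose $\kappa\in(0,\frac14]$ with $\rho_0,\rho_1\ge\kappa\Gamma$, and write $\rho_1-\rho_0=\chi\Gamma$. Then $\chi\in L^2(\Gamma)$ is orthogonal to all polynomials of degree less than $m$.

For $\vartheta\in[0,1]$, let $\rho_\vartheta=(1-\vartheta)\rho_0+\vartheta\rho_1$. Fix an event $E$ determined by the transcript, and let $A(\vartheta)$ be its probability under the prior $\rho_\vartheta^{\otimes d}$.

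Decompose $\rho_\vartheta=\kappa\Gamma+(1-\kappa)\tilde\rho_\vartheta$, and let $J$ be the random set of coordinates drawn from the component $\Gamma$. The function $A$ is a polynomial. Differentiating one factor of the product prior at a time gives

$$A'(\vartheta)=\frac1\kappa\,\mathbb E_\vartheta\Big[\mathbf 1_E\sum_{i\in J}\chi(\xi_i)\Big].$$

Condition on $J$, on the coordinates outside $J$, and on the estimator's internal randomness. In case (b), condition also on the coalitions. After subtracting the known contribution of the outside coordinates, we have the experiment of B.1 in dimension $|J|$. Therefore

$$|A'(\vartheta)|^2\le\kappa^{-2}\,\mathbb E\mathcal J .$$

For (a), apply Lemma 2(a) with $\gamma=b^2n/d$. If $\gamma>\frac12$, the claimed bound is trivial.

For (b), use Lemma 2(b) and (6) when $|J|\le d/2$. The remaining event has probability at most $e^{-d/8}$, and $\mathcal J\le d\|\chi\|^2$ always. Its contribution is absorbed into the constant because $N\ge1$.

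The bounds are uniform in $\vartheta$ and $E$. Integrating over $\vartheta$ proves the proposition. ∎

### B.4 Choosing the Priors

Suppose that $\epsilon<\omega_{m-1}(F)$. Choose $\nu_0,\nu_1\in\mathcal P$ with the same first $m-1$ moments and $|F(\nu_0)-F(\nu_1)|>2\epsilon$.

We may assume that both have bounded support. Indeed, the mean of an integrable random vector lies in the convex hull of its range. The part of $\nu_k$ outside $[-R,R]$ can thus be replaced by a finitely supported measure with the same mass, the same first $m$ moments, and the same integral of $e^{|x|/L}$. As $R\to\infty$, the modified measures converge weakly to $\nu_k$ within $\mathcal P$.

For a small $\eta>0$, let $X_k'=(1-\eta)X_k+\eta^2G$, where $X_k\sim\nu_k$ and $G\sim N(0,1)$ are independent. Let $v_k\in[\eta^4,1)$ be the variance of $X_k'$, and define

$$\rho_k=(1-\eta^2)\,\mathrm{Law}(X_k')+\eta^2N(0,v_k).$$

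For sufficiently small $\eta$, these laws have the following properties.

1. They have mean zero, variances $v_k$, and the same first $m-1$ moments. If $m\ge3$, then $v_0=v_1$.
2. The density of $\rho_k$ with respect to $N(0,v_k)$ is at least $\eta^2$. It is square integrable, because $X_k$ is bounded and $\eta^4<2v_k$.
3. By Jensen's inequality, $\int e^{(1+\eta/2)|x|/L}d\rho_k\le2^{1-\eta/2}+O_L(\eta^2)<2$.
4. By continuity, $|F(\rho_0)-F(\rho_1)|>2\epsilon$.

### B.5 Realizing a Histogram by a Binary Model

Let $\rho$ be one of these priors, with variance $v$. As $\lambda$ ranges over $(0,\infty)$, the quantity

$$\lambda\,c(\lambda),\qquad\text{where}\qquad c(\lambda)=\sqrt{\frac2\pi}\int_0^1\frac{dp}{\sqrt{1+\lambda^2v\,p(1-p)}},$$

increases continuously from $0$ to $\sqrt{2\pi/v}>1$. Choose $\lambda$ so that $\lambda c(\lambda)=1$. This choice depends only on $v$.

Draw $\xi\sim\rho^{\otimes d}$ and put $a=\lambda\Pi\xi/\sqrt d$. Draw an independent standard normal variable $g(z)$ for each nontrivial coalition, and set

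$$y(z)=\mathrm{sign}\big(a^\top z+g(z)\big).$$

Once these variables are drawn, $y$ is a deterministic model.

**Lemma 3.** *As $d\to\infty$, the model $y$ is light-tailed with probability tending to one, and $F(\nu_\phi)\to F(\rho)$ in probability.*

*Proof.* Given $\xi$, the mean of $y(z)$ is $\Psi(a^\top z)$, where $\Psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function. This mean vanishes on both trivial coalitions. Since $\Psi''$ is bounded, Owen's formula shows that its $i$-th Shapley value is

$$a_i\int_0^1\mathbb E_p\Psi'(a^\top z)\,dp+O(a_i^2).$$

In probability, $\|a\|_2^2\to\lambda^2v$ and $\|a\|_\infty=O(\log d/\sqrt d)$. Also $\mathbb E_p[a^\top z]=0$. By the Lindeberg central limit theorem and bounded convergence, the integral tends to $c(\lambda)$.

By (1), the deviation of $\phi_i$ from its conditional mean is a weighted sum of independent, centered, bounded variables. The squared weights sum to

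$$\sum_{s=1}^{d-1}\frac1{s(d-s)\binom ds}=O(d^{-2}).$$

Hoeffding's inequality and a union bound show that all $d$ deviations are $O(\sqrt{\log d}/d)$ with probability tending to one.

Combining these facts gives $\sqrt d\,\phi_i=(1+o(1))\xi_i+o(1)$ in probability, uniformly in $i$. By the law of large numbers, $\nu_\phi\to\rho$ weakly in probability. Property 3 and $v<1$ ensure that $\nu_\phi\in\mathcal P$ with probability tending to one. Continuity of $F$ completes the proof. ∎

### B.6 Putting the Pieces Together

**Theorem 2(b).** By Lemma 3 and property 4, a successful estimator distinguishes the random models built from $\rho_0$ and $\rho_1$ with advantage at least $\frac13-o(1)$. We show that this is impossible with $n\le cn_m$ evaluations, for a small constant $c>0$.

An evaluation at a new nontrivial coalition $z$ is the sign of an observation (3) with $x=\Pi z$. Trivial coalitions carry no information, and repeated coalitions can be answered from memory. It thus suffices to bound the total variation distance for (3), or for the signs of its observations. Rescaling $\xi$ by $v^{-1/2}$ makes the reference Gaussian standard and sets $b=\lambda\sqrt v$.

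For symmetric samples, $\mathbb E\|\Pi z\|_2^2/d\le\frac14$. For Shapley samples, (1) gives $\mathbb E\|\Pi z\|_2^2/d\le1/(2H)$. In both cases we may take $N=cd^{1-1/m}$.

*The case $m\ge3$.* The two priors have the same variance, and hence the same $b$. Proposition 2 applies by properties 1 and 2. It gives

$$\mathrm{TV}^2\le Cc^{m-1}\quad\text{for queries},\qquad \mathrm{TV}^2\le C\big(c^m+c^{m/2}d^{(3-m)/2}\big)\quad\text{for samples}.$$

For small $c$ we obtain $\mathrm{TV}<\frac14$, a contradiction.

*The case $m=2$.* For queries, the claim is only that at least one evaluation is needed, which is clear. For samples, we have $N=c\sqrt d$. We show that under either prior the observed signs are close to independent fair coins.

The laws $\rho_k$ and $N(0,v_k)$ have the same first two moments. By Proposition 2(b) with $m=3$, replacing the former by the latter changes the transcript by $o(1)$ in total variation.

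Under the Gaussian prior, and given the coalitions, $(Y_t)$ is a centered Gaussian vector. Its correlation matrix is $I+Q$, where $Q$ has zero diagonal and $|Q_{st}|\le b^2|\langle x_s,x_t\rangle|/d$. The law of the signs depends only on this matrix.

When $\|Q\|_F\le\frac12$, the Kullback–Leibler divergence of $N(0,I+Q)$ from $N(0,I)$ is $-\frac12\log\det(I+Q)\le\frac12\|Q\|_F^2$. By Pinsker's inequality, the signs are within total variation $2\|Q\|_F$ of independent fair coins. This last bound is trivial when $\|Q\|_F>\frac12$.

By symmetry, $\mathbb E[x_tx_t^\top]=\mathbb E\|x_t\|_2^2\,\Pi/(d-1)$. Therefore

$$\mathbb E\|Q\|_F^2\le\frac{b^4N^2}{d-1}\le2b^4c^2 .$$

The two transcripts are thus within $O(c)+o(1)$ of the same law, which is again a contradiction. This completes the proof of Theorem 2. ∎

**Corollary 1.** For samples, apply Theorem 2(a) with $m$ and Theorem 2(b) with $m+1$. When $m=1$, the error $\omega_1(F)$ is attained without any evaluations. For queries, apply the two parts with $m+1$ and $m+2$. ∎

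**Corollary 2, lower bound.** Take $L=1$ and $F(\nu)=(\int x^m\,d\nu)^{1/m}$. Fix $0<\epsilon_0<\min(1,\omega_{m-1}(F))$, and let

$$k=\big\lfloor(\epsilon_0/\epsilon)^{2m/(m-2)}\big\rfloor\le d .$$

A model on $k$ features has $\|\phi\|_m=k^{1/m-1/2}F(\nu_\phi)$. Adding $d-k$ features that the model ignores pads $\phi$ with zeros. An estimate of $\|\phi\|_m$ within $\epsilon$ therefore gives an estimate of $F$ within $\epsilon_0$ in dimension $k$. By Theorem 2(b), this requires

$$\Omega\big(k^{(m-2)/(m-1)}\big)=\Omega\big(\epsilon^{-2m/(m-1)}\big)$$

queries. ∎
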